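# Group SLOPE controls the group FDR with the relaxed sequence of tuning parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group SLOPE (gSLOPE) is a convex procedure for selecting groups of regressors. Brzyski, Gossmann, Su and Bogdan proved that under group-orthogonal designs it controls the group false discovery rate (gFDR) when tuned with a sequence $\lambda^{max}$. This sequence is conservative for groups of unequal size. They therefore recommended a smaller one, $\lambda^{mean}$, and left open whether it controls gFDR on average over the placements of the signal. We prove that for sufficiently many groups of comparable sizes, $\lambda^{mean}$ gives gFDR at most $q$ for every coefficient vector, with no correction factor and no remainder term. The same holds for a still smaller sequence, which adapts to the number of relevant groups. We also give a version with explicit constants and a Bayesian version. Without restrictions on the sizes, even the average gFDR can exceed $1.08q$. The step-up test with the same thresholds can exceed the level $q$ for every number of groups, so the proof has to use the geometry of the sorted $\ell_1$ penalty.

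## 1 Introduction

Consider the regression model
$$y=\sum_{i=1}^m X_{I_i}\beta_{I_i}+z,\qquad z\sim\mathcal N(0,\sigma^2\mathbf I_n),\tag{1.1}$$
where the columns of the design matrix are divided into groups $I_1,\dots,I_m$ and $\sigma$ is known. The task is to find the groups with $X_{I_i}\beta_{I_i}\ne0$.

For single regressors, SLOPE [6] uses the thresholds of the Benjamini–Hochberg (BH) procedure [4] as the weights of a sorted $\ell_1$ penalty. It controls the false discovery rate (FDR) under orthogonal designs. Brzyski, Gossmann, Su and Bogdan [7] extended the method to groups. Their main theorem states that if the groups are mutually orthogonal and $m_0$ of them are irrelevant, then gSLOPE with the sequence $\lambda^{max}$ satisfies $\mathrm{gFDR}\le qm_0/m$.

Groups of different sizes have different null distributions, and $\lambda^{max}$ is calibrated to the least favorable one. The same article proposes $\lambda^{mean}$, calibrated to their average. Its simulations suggest that $\lambda^{mean}$ is more powerful and controls gFDR on average over signal placements. The proof of average control, and a version with a prior on the placement, were left open. The sequence $\lambda^{mean}$ has since been used in other work, for example [10]. Later theory has treated other error criteria [16] and, for SLOPE, Gaussian designs [13]. We know of no proof that $\lambda^{mean}$ achieves the level $q$.

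The closest results concern multiple testing. The step-up test based on the averaged null distribution is due to Heyse [12], and it does not control FDR in general. Döhler, Durand and Roquain [9] restore control by making its thresholds stricter. For identical null distributions, their step-up correction replaces $q$ by $q/(1+q)$ in the first thresholds. Heyse's test is also an instance of BH with compound p-values [1]. For independent compound p-values, Barber and Samworth [3] prove $\mathrm{FDR}\le1.93q$ and give an example with $\mathrm{FDR}\ge7q/6$.

In this article we show that gSLOPE needs no such correction. Theorem 2.3 establishes $\mathrm{gFDR}\le q$ for every $\beta$, for $\lambda^{mean}$ and for smaller sequences, once there are sufficiently many comparable groups. Theorem 2.5 gives explicit constants, and Theorem 2.6 treats the Bayesian version. Proposition 2.7 shows that some assumption on the sizes is necessary.

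The proof in [7] uses only properties which gSLOPE shares with the step-up test. By Proposition 2.8, no argument of that kind can prove Theorem 2.3. Our new ingredient is a reflection inequality (Lemma B.1). It shows that the threshold which a group must pass to enter the model is higher on average than the step-up argument assumes. This gain outweighs the loss caused by unequal sizes.

## 2 Group SLOPE with relaxed tuning sequences

### 2.1 Formulation of the problem

Throughout, $X_{I_i}^{\mathsf T}X_{I_j}=0$ for $i\ne j$, and $l_i\ge1$ is the rank of $X_{I_i}$. Given weights $w_i>0$ and $\lambda_1\ge\dots\ge\lambda_m>0$, gSLOPE minimizes
$$\tfrac12\|y-Xb\|_2^2+\sigma\sum_{r=1}^m\lambda_r\,a_{(r)}(b),$$
where $a_{(1)}(b)\ge\dots\ge a_{(m)}(b)$ are the ordered values of $w_i\|X_{I_i}b_{I_i}\|_2$. The standard weights are $w_i=\sqrt{l_i}$.

Let $S$ be the set of groups with a nonzero fitted effect. Let $H_0=\{i:X_{I_i}\beta_{I_i}=0\}$, $m_0=|H_0|$ and $k=m-m_0$. Put
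$$R=|S|,\qquad V=|S\cap H_0|,\qquad \mathrm{FDP}=V/\max\{R,1\},\qquad \mathrm{gFDR}=\mathbb E\,\mathrm{FDP}.$$

Let $P_i$ be the projection on the column space of $X_{I_i}$. The statistics $T_i=\|P_iy\|_2/(\sigma w_i)$ are independent, and for $i\in H_0$
$$\mathbb P(T_i>t)=G_i(t):=\mathbb P(\chi_{l_i}>w_it).$$
We use the following description of $S$ from [7, Appendix C, Corollary D.4 and Lemma D.5]. The set $S$ consists of the $R$ groups with the largest $T_i$, and
$$R\text{ is the smallest maximizer of }\ r\mapsto\sum_{s\le r}(T_{(s)}-\lambda_s),\qquad 0\le r\le m,\tag{2.1}$$
where $T_{(1)}\ge\dots\ge T_{(m)}$. In particular, $T_i>\lambda_R$ for $i\in S$ and $T_i\le\lambda_{R+1}$ for $i\notin S$. With $W_r=|\{i\in H_0:T_i>\lambda_r\}|$ we therefore have $V\le W_R$.

### 2.2 Tuning sequences and comparable groups

Let $M^{[j]}(t)$ be the sum of the $m-j$ largest of the numbers $G_1(t),\dots,G_m(t)$, and let $M=M^{[0]}$. The two sequences of [7] are given by
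$$m\max_iG_i(\lambda^{max}_r)=qr,\qquad M(\lambda^{mean}_r)=qr.$$

**Definition 2.1.** For $\delta\in(0,1]$ the trimmed sequence $\lambda^\delta$ is given by
$$M^{[j_r]}(\lambda^\delta_r)=qr,\qquad j_r=\lfloor(1-q)(r-\delta m)_+\rfloor .$$

Since $m-j_r>qr$, this defines a positive, decreasing sequence. For $\delta=1$ it is $\lambda^{mean}$, and in general
$$\lambda^\delta_r\le\lambda_r^{mean}\le\lambda_r^{max}.$$
By Lemma A.1, a smaller sequence selects a superset of groups on every data set. Omitting the smallest tails is an idea from [9]. The amount omitted here follows the rejection curve of Finner, Dickhaus and Roters [11].

**Definition 2.2.** For $A\ge1$, the groups are *$A$-comparable* if for all $i,j$ and $t>0$
$$G_j(t)\ge A^{-1}G_i(t)^A\quad\text{and}\quad1-G_j(t)\ge A^{-1}(1-G_i(t))^A.$$

By Lemma C.1, this holds with $A$ depending only on $L$ in each of the following cases:

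* **(a)** $l_i\le L$ and $w_i/w_j\le L$ for all $i,j$;
* **(b)** $w_i=\sqrt{l_i}$ and $l_i/l_j\le L$ for all $i,j$, however large the ranks are.

The proportions in which the sizes occur are arbitrary.

### 2.3 Control of gFDR for every signal placement

**Theorem 2.3 (gFDR control with the relaxed sequences).** For all $q\in(0,1)$, $A\ge1$ and $\delta\in(0,1]$ there is $m^*$ with the following property. If there are $m\ge m^*$ mutually orthogonal, $A$-comparable groups, then gSLOPE with the sequence $\lambda^\delta$ satisfies
$$\mathrm{gFDR}\le q\qquad\text{for every }\beta .$$
In particular, this holds for $\lambda^{mean}$.

The proof rests on a finite-sample inequality. For later use we state it for a random $\beta$ whose blocks $\beta_{I_i}$ are independent of each other and of $z$. Put
$$\pi_i=\mathbb P(i\in H_0),\qquad G^0_i=\pi_iG_i,\qquad M_0=\sum_iG_i^0.$$
A fixed $\beta$ corresponds to $\pi_i\in\{0,1\}$.

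Fix $K\le m$ and let $\mu_r=\lambda_{\min\{r,K\}}$ for all $r\ge1$. For $a=0,1$, let $\varphi_a$ be the maximum, and $S_a$ the smallest maximizer, of
$$U\mapsto\sum_{i\in U}T_i-\sum_{r\le|U|+a}\mu_r,\qquad U\subset\{1,\dots,m\}.$$
Define
$$\tau=\varphi_0-\varphi_1,\qquad\rho=|S_1|+1,\qquad B=(S_1\setminus S_0)\cap H_0.$$
These quantities describe what happens when one more group is appended to the problem with sequence $\mu$. The new group is selected if its statistic exceeds $\tau$. In that case there are $\rho$ selections, and the irrelevant groups in $B$ enter together with it. By Lemma A.1,
$$\tau\ge\mu_\rho,\qquad\text{and}\qquad T_i>\lambda_K\ \text{ for }i\in S_1.\tag{2.2}$$
Finally, for $\alpha\in(0,1]$ let
$$h_i=\max_{r\le K}\frac{G^0_i(\lambda_r)}{\alpha r},\qquad\Gamma=\sum_ih_i\mathbf 1\{T_i>\lambda_K\},\qquad\mathcal E=\{R\le K,\ \Gamma\le\tfrac14\}.$$

**Proposition 2.4.** Suppose that $M_0(\lambda_r)\le\alpha r$ for $r\le K$, and that every $i$ with $\pi_i>0$ satisfies
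$$G_i(\lambda_K)\le\tfrac12,\qquad\mathbb P(T_i>\lambda_K)\le\tfrac\alpha3\,\mathbb P(T_i\le\lambda_m).\tag{2.3}$$
Then
$$\Delta:=\mathbb E\Big[\alpha-\frac{M_0(\tau)}\rho;\ \mathcal E\Big]\ \ge\ \frac\alpha2\,\mathbb E\Big[\frac{|B|}\rho;\ \mathcal E\Big],\tag{2.4}$$
and
$$\mathbb E[\mathrm{FDP};R\le K]\ \le\ \alpha\,\mathbb P(R\le K)-\frac\Delta{12}+2\alpha\,\mathbb E[\Gamma;\Gamma>\tfrac14].\tag{2.5}$$

The proposition is proved in Appendix B.

We call a quantity *negligible* if it is $O(m^{-s})$ for every $s$, uniformly over the designs, weights and signals considered. We also use Bernstein's inequality in the following form: a sum $Y$ of independent indicators with $\mathbb EY\le r$, where $r\ge1$, satisfies
$$\mathbb P(Y>\mathbb EY+r^{2/3})\le\exp(-r^{1/3}/3).\tag{2.6}$$

*Proof of Theorem 2.3.* Write $\lambda=\lambda^\delta$ and let $m$ be large. The constants $c,C>0$ depend only on $q,A,\delta$. Since $M\le\frac m{m-j}M^{[j]}$, we have
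$$qr\le M(\lambda_r)\le q_2r,\qquad q_2=\frac q{q+(1-q)\delta}<1,$$
so Lemma C.2 applies. Take $\alpha=q$ and $K=\lceil m^{1-1/(5A)}\rceil$. Then $K\le\delta m$, and so $M(\lambda_r)=qr$ for $r\le K$.

*At most $K$ discoveries.* By Lemma C.2(i), $G_i(\lambda_K)\le Cm^{-1/(5A^2)}$ and $1-G_i(\lambda_m)\ge c$. Hence (2.3) holds. By Lemma C.2(ii), both $\mathbb P(\Gamma>\frac14)$ and the last term of (2.5) are negligible.

*More than $K$ discoveries.* By (2.6), outside an event of negligible probability,
$$W_r\le M_0(\lambda_r)+r^{2/3}\le M^{[k]}(\lambda_r)+r^{2/3}\qquad\text{for all }r>K.$$
Assume this and let $R=r>K$. Suppose that $V\ge v:=\lceil qr-r^{2/3}\rceil$. Since $k\ge r-V$ and $G_i\le1$,
$$V\le M^{[r-V]}(\lambda_r)+r^{2/3}\le M^{[r-v]}(\lambda_r)+(V-v)+r^{2/3}.$$
We have $v\le qr$, so $r-v-j_r\ge(1-q)\min\{r,\delta m\}\ge(1-q)\delta r$. By Lemma C.2(i), every $G_i(\lambda_r)$ is at least $cm^{-1/5}$. Therefore
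$$qr-r^{2/3}\le v\le M^{[r-v]}(\lambda_r)+r^{2/3}\le qr-crm^{-1/5}+r^{2/3}.$$
This gives $r^{1/3}\le Cm^{1/5}$, which contradicts $r\ge m^{4/5}$. Thus $V<qr-r^{2/3}$. We have shown that, outside an event of negligible probability,
$$R>K\ \Longrightarrow\ \mathrm{FDP}\le q-m^{-1/3}.\tag{2.7}$$
Together with (2.5), this yields
$$\mathrm{gFDR}\le q-\Delta/12-m^{-1/3}\,\mathbb P(R>K)+\text{a negligible term}.\tag{2.8}$$

*Removing the remainder.* If $k\ge1$, then (2.2) gives
$$q\rho-M_0(\tau)\ge M(\mu_\rho)-M_0(\mu_\rho)\ge\min_iG_i(\lambda_1)\ge cm^{-A}.$$
So $\Delta\ge cm^{-A-1}\mathbb P(\mathcal E)$. Since $\mathbb P(\mathcal E)+\mathbb P(R>K)\ge1-\mathbb P(\Gamma>\frac14)$, the two subtracted terms in (2.8) add up to at least $cm^{-A-1}$.

If $k=0$, then $\mathrm{FDP}=1$ whenever $R>K$, so $\mathbb P(R>K)$ is negligible by (2.7). Moreover, $\rho\ge K$ implies $W_K\ge K-1$, which has negligible probability by (2.6). Lemma C.2(iii) now gives $\Delta\ge cm^{-4}$.

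In both cases the subtracted terms exceed the negligible one for large $m$. ∎

### 2.4 Explicit constants

We have not computed $m^*$, and the value given by the proof is large. The next theorem applies to a moderate number of groups and does not require comparability.

**Theorem 2.5.** Let $q\le0.1$, $200\le N\le m$ and $K_0=\lfloor0.3N\rfloor$. With $\lambda_0^{mean}=\infty$, assume that
$$G_i(\lambda^{mean}_{r+1})-G_i(\lambda^{mean}_r)\le q/N\qquad\text{for all }i\text{ and }0\le r<K_0.\tag{2.9}$$

1. With the sequence $\lambda_r=\lambda^{mean}_{\min\{r,K_0\}}$, we have $\mathrm{gFDR}\le q$ for every $\beta$.
2. With $\lambda^{mean}$ itself, we have $\mathrm{gFDR}\le q$ for every $\beta$ with at most $0.15N$ relevant groups.

The proof is in Appendix D. The left sides of (2.9) add up to $q$ over $i$. Hence (2.9) holds whenever each pair $(l_i,w_i)$ is shared by at least $N$ groups. The design in Figure 1 of [7] has 200 groups of each of five sizes, so it satisfies (2.9) with $N=200$.

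### 2.5 The Bayesian version

Let $\nu$ be the smaller of $1+\ln m$ and the number of distinct pairs $(l_i,w_i)$.

**Theorem 2.6.** For all $q\in(0,1)$ and $A\ge1$ there are $\eta>0$ and $m^*$ with the following property. Let there be $m\ge m^*$ mutually orthogonal, $A$-comparable groups. Let the blocks $\beta_{I_i}$ be independent, with arbitrary distributions such that $1-\pi_i\le\eta\nu^{-A}$. If $\alpha\in[q/2,q]$ and
$$\sum_i\pi_iG_i(\lambda_r)=\alpha r,\qquad r=1,\dots,m,$$
then gFDR averaged over the prior is at most $\alpha$.

If all $\pi_i$ equal $\pi$ and $\alpha=\pi q$, this sequence is $\lambda^{mean}$. Its average gFDR is then at most $q\,\mathbb Em_0/m$, the analogue of the bound in [7]. When the number of distinct pairs is bounded, the theorem allows a fixed positive proportion of relevant groups.

*Proof.* Put $\varepsilon=\eta\nu^{-A}$ and $K=\lceil4\varepsilon m/(1-q)\rceil$. For $\eta\le(1-q)/4$ we have $K\le m$, the sequence is well defined, and $\frac q2r\le M(\lambda_r)\le\frac{1+q}2r$. So Lemma C.2 applies, with constants independent of $\eta$. For large $m$,
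$$G_i(\lambda_K)\le C\varepsilon^{1/A},\qquad \mathbb P(T_i>\lambda_K)\le\varepsilon+G_i(\lambda_K)\le C\eta^{1/A}/\nu,\qquad\mathbb P(T_i\le\lambda_m)\ge c.$$
Choose $\eta$ so small that (2.3) and the condition of Lemma C.2(ii) hold.

For $r\ge K$, the number of statistics exceeding $\lambda_r$ has mean at most $qr+\varepsilon m\le\frac{1+3q}4r$. Also $K\ge\eta m(1+\ln m)^{-A}$. By (2.6), the probabilities $\mathbb P(R>K)$ and $\mathbb P(\rho\ge K)$ are negligible. Hence (2.5) and Lemma C.2(ii)–(iii) give $\mathbb E\,\mathrm{FDP}\le\alpha-cm^{-4}$ plus a negligible term. ∎

### 2.6 The impact of group sizes

*Gain in power.* Take standard weights, one group of rank 1 and $m-1$ groups of a fixed rank $L\ge2$. For fixed $r$,
$$\lambda_r^{max}\sim\sqrt{2\ln m},\qquad \lambda_r^{mean}\sim\sqrt{2\ln m/L}.$$
Let the only relevant group have rank $L$ and effect $\|X_{I_i}\beta_{I_i}\|_2=\sigma\sqrt{a\ln m}$, where $2<a<2L$. Its statistic is $\sqrt{a\ln m/L}+O_P(1)$. Since $R\le1+W_R$, the bound (2.6) shows that $R$ is bounded in probability. So the power tends to 1 with $\lambda^{mean}$ and to 0 with $\lambda^{max}$.

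*The level is attained.* Under the assumptions of Theorem 2.3, $\sup_\beta\mathrm{gFDR}\to q$ as $m\to\infty$. To see this, fix $q'<q$ and $k$, and take $k$ effects so large that their statistics exceed $\lambda_1$ with probability tending to one. On that event, $\mathrm{FDP}\le q'$ implies $R=s$ for some $s\in[k,k/(1-q')]$, and $W_{s+1}\le V\le q's$. But $\mathbb EW_{s+1}\to q(s+1)$. By Chernoff's bound, the limiting probability of this is at most $\sum_{s\ge k}e^{-cs}$, which is small for large $k$.

The next two statements are proved in Appendix E. The first shows that without any assumption on the sizes, $\lambda^{mean}$ fails even on average.

**Proposition 2.7.** Let $1/(10q)$ be an integer and let $m\ge350/q$. There are ranks $l_1,\dots,l_m$ and a list of effect sizes with the following property. When the effects are assigned to distinct groups chosen uniformly at random, gSLOPE with standard weights and $\lambda^{mean}$ has average gFDR greater than $1.08q$.

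The second shows that Theorem 2.3 is false for the step-up test with the same thresholds.

**Proposition 2.8.** Let $q\in(0,1)$, $m\ge2$, $w_i=1$ and $\beta=0$, and let exactly two different ranks occur. The test which selects the $\max\{r:T_{(r)}>\lambda_r^{mean}\}$ largest statistics has gFDR strictly greater than $q$.

## 3 Discussion

For many comparable groups, $\lambda^{max}$ can be replaced by $\lambda^{mean}$ or by $\lambda^\delta$ without exceeding the level $q$ for any signal. The trimmed sequence is smaller than $\lambda^{max}$ even when all groups have the same size and weight, which includes ordinary SLOPE. Proposition 2.4 uses only independence and the monotonicity of the null densities beyond $\lambda_K$, so it is not tied to $\chi$ distributions.

Some limitations remain. The theorem of [7] holds for all $m$ and all ranks, and Proposition 2.7 shows that no theorem of that generality exists for $\lambda^{mean}$. Our bound for a fixed $\beta$ is $q$; we recover the factor $m_0/m$ only on average, under sparse priors. Our explicit result covers the unmodified $\lambda^{mean}$ only for sparse signals, so a realistic value of $m^*$ is still to be found. Finally, as in the theorem of [7], the groups are orthogonal and $\sigma$ is known.

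## A Properties of the selected set

The link between sorted norms and submodular functions is well known [2], and the monotonicity argument below is that of Topkis [15].

Let $\mu_1\ge\mu_2\ge\dots>0$. Write $\Lambda(r)=\mu_1+\dots+\mu_r$, $T(U)=\sum_{i\in U}T_i$ and $[m]=\{1,\dots,m\}$. For $J\subset[m]$ and an integer $a\ge0$, let $\varphi_a(J)$ be the maximum of $T(U)-\Lambda(|U|+a)$ over $U\subset J$.

This set function is supermodular, so its maximizers are closed under intersection. Let $S_a(J)$ be the smallest one, and put
$$\rho_a(J)=|S_a(J)|+a,\qquad\theta_a(J)=\varphi_{a-1}(J)-\varphi_a(J)\quad(a\ge1).$$
By (2.1), $S_0([m])$ is the set selected by gSLOPE with the sequence $\mu$.

**Lemma A.1.**

(i) $S_a(J)$ can only grow when $a$ or $J$ grows, when the $T_i$ increase, or when the $\mu_r$ decrease.

(ii) $\mu_{\rho_a(J)}\le\theta_a(J)\le\mu_{\rho_{a-1}(J)+1}$. In particular, $\theta_{a+1}(J)\le\theta_a(J)$.

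(iii) Let $j\notin J$ and write $\theta_a=\theta_a(J)$. If $T_j\le\theta_{a+1}$, then $S_a(J\cup j)=S_a(J)$. Otherwise $S_a(J\cup j)=S_{a+1}(J)\cup j$ and $\rho_a(J\cup j)=\rho_{a+1}(J)$. Moreover,
$$\theta_1(J\cup j)=\begin{cases}\theta_1,&T_j\le\theta_2,\\ \theta_1+\theta_2-T_j,&\theta_2<T_j\le\theta_1,\\ \theta_2,&T_j>\theta_1.\end{cases}\tag{A.1}$$

*Proof.* (iii) Separating the sets which contain $j$ from the others gives
$$\varphi_a(J\cup j)=\max\{\varphi_a(J),\,T_j+\varphi_{a+1}(J)\}=\varphi_a(J)+(T_j-\theta_{a+1})_+ .$$
This identifies the smallest maximizer. Subtracting the case $a=1$ from the case $a=0$, and using $\theta_2\le\theta_1$ from (ii), gives (A.1).

(ii) Use $S_a(J)$ as a candidate for $\varphi_{a-1}(J)$, and $S_{a-1}(J)$ as a candidate for $\varphi_a(J)$.

(i) Let $f$ be supermodular with smallest maximizer $U$. Let $U'$ maximize $f'$, where $f'-f$ is nondecreasing under inclusion. Then
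$$f(U)-f(U\cap U')\le f(U\cup U')-f(U')\le f'(U\cup U')-f'(U')\le0,$$
so $U\subset U'$. This covers the changes of $a$, $T$ and $\mu$. Monotonicity in $J$ then follows from (iii). ∎

From now on $\mu$ is the sequence of Section 2.3, so that $\rho=\rho_1([m])$ and $\tau=\theta_1([m])$. Put
$$r_i=\rho_1([m]\setminus i),\qquad\tau_i=\theta_1([m]\setminus i).$$
Neither depends on group $i$. The lemma gives (2.2) and
$$\tau_i\ge\tau,\qquad\tau_i\ge\mu_{r_i},\qquad r_i\le\rho,\qquad r_i=\rho\ \text{ if }i\notin S_1.\tag{A.2}$$

Let $d_j(r)=G_j^0(\mu_{r+1})-G^0_j(\mu_r)$, with $\mu_0=\infty$. Group $j$ lies in $S_1\setminus S_0$ exactly when $\theta_2([m]\setminus j)<T_j\le\tau_j$. So (ii) gives
$$\mathbb P(j\in B)\ge\mathbb E\,d_j(r_j).\tag{A.3}$$

## B The proof of Proposition 2.4

The $\chi_l$ density is nonincreasing beyond $\sqrt{l-1}$, and the median of $\chi_l^2$ exceeds $l-2/3$ [8]. Hence, by (2.3), the density $-G_i'$ is nonincreasing on $[\lambda_K,\infty)$ whenever $\pi_i>0$. In particular, $M_0$ is convex and nonincreasing there. Note also that $M_0(\mu_r)\le\alpha r$ for all $r\ge1$.

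### B.1 The reflection inequality

**Lemma B.1.** Let $\mathcal C$ be an event which specifies the three sets $H_0$, $S_0$ and $S_1$. Let $\rho$ and $b=|B|$ denote the values taken on $\mathcal C$. Then
$$\mathbb E[M_0(\tau);\mathcal C\cap\mathcal E]\le\alpha(\rho-b/2)\,\mathbb P(\mathcal C\cap\mathcal E).$$

*Proof.* We first show that for each $j\in B$
$$\mathbb E[M_0(\tau);\mathcal C\cap\mathcal E]\le\mathbb E[M_0(T_j);\mathcal C\cap\mathcal E].\tag{B.1}$$
Condition on $H_0$ and on all statistics except $T_j$, and write $\theta_a=\theta_a([m]\setminus j)$. By Lemma A.1(iii), the set of values $x$ of $T_j$ for which $\mathcal C$ occurs is either empty or the whole interval $(\theta_2,\theta_1]$. On this interval $\tau$ equals the reflection $\bar x=\theta_1+\theta_2-x$.

Both $R$ and $\Gamma$ are nondecreasing in $x$, and $\theta_2\ge\lambda_K$. So $\omega(x)=-G_j'(x)\mathbf 1_{\mathcal E}$ is nonincreasing on the interval. Since $M_0$ is also nonincreasing,
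$$\int_{\theta_2}^{\theta_1}\big(M_0(x)-M_0(\bar x)\big)\omega(x)\,dx=\frac12\int_{\theta_2}^{\theta_1}\big(M_0(x)-M_0(\bar x)\big)\big(\omega(x)-\omega(\bar x)\big)dx\ge0.$$
This proves (B.1).

Next, consider on $\mathcal C$ the $b+1$ numbers $\tau$ and $T_j$, $j\in B$. For $U\subset B$, use $S_1\setminus U$ as a candidate for $\varphi_1$ and for $\varphi_0$. This gives, respectively,
$$T(U)\ge\Lambda(\rho)-\Lambda(\rho-|U|),\qquad\tau+T(U)\ge\Lambda(\rho)-\Lambda(\rho-|U|-1).$$
Order the $b+1$ numbers as $x_0\le\dots\le x_b$. The two inequalities imply that $\sum_{s\le t}(x_s-\mu_{\rho-s})\ge0$ for $0\le t\le b$. In particular, $x_0\ge\lambda_K$.

We now apply the Tomić–Weyl argument (see [14]). The numbers $-M_0'(x_s)$ are nonnegative and nonincreasing in $s$. So convexity and summation by parts give
$$\sum_{s=0}^b\big(M_0(x_s)-M_0(\mu_{\rho-s})\big)\le\sum_{s=0}^bM_0'(x_s)(x_s-\mu_{\rho-s})\le0.$$
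Consequently,
$$M_0(\tau)+\sum_{j\in B}M_0(T_j)\le\alpha\sum_{s=0}^b(\rho-s)=\alpha(b+1)(\rho-b/2).$$
Integrate over $\mathcal C\cap\mathcal E$, apply (B.1) and divide by $b+1$. ∎

Dividing by $\rho$ and summing over the events $\mathcal C$ proves (2.4).

### B.2 The cost of unequal null distributions

We now prove (2.5). Let $\bar\rho_a(J)$ be the counts of Appendix A for the original sequence $\lambda$, extended by $\lambda_r=\lambda_m$ for $r>m$. Put
$$D=\{R\le K\},\qquad D_i=\{\bar\rho_1([m]\setminus i)\le K\}.$$
By Lemma A.1, $R\le\bar\rho_1([m]\setminus i)$, with equality if $i\in S$. Hence $D\cap\{i\in S\}\subset D_i\subset D$.

**Step 1: leaving one group out.** The set function for $\mu$ is at most the one for $\lambda$, with equality on sets of size at most $K$. So $S=S_0$ on $D$. On $D\cap\{i\in S\}$ we therefore have $T_i>\tau_i$ and $R=r_i$. Integrating over group $i$, as in [6, 7], gives
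$$\mathbb E[\mathrm{FDP};D]\le\alpha\,\mathbb E\sum_iu_i,\qquad u_i=\mathbf 1_{D_i}\frac{G_i^0(\tau_i)}{\alpha r_i}.\tag{B.2}$$
By (A.2), $u_i\le h_i\mathbf 1_D$. By (2.2), it follows that $\sum_{i\in S_1}u_i\le\Gamma\mathbf 1_D$.

**Step 2: a common denominator.** Let $Z=\alpha\rho-\sum_jG_j^0(\tau_j)$. By (A.2) and (2.2),
$$0\le\alpha\rho-M_0(\tau)\le Z\le\alpha\rho.\tag{B.3}$$
Since $r_i=\rho$ for $i\notin S_1$,
$$\alpha\rho\sum_iu_i\le\mathbf 1_D(\alpha\rho-Z)+\sum_{i\in S_1}u_i\,\alpha(\rho-r_i).$$
Since $\alpha r_i\ge M_0(\mu_{r_i})$,
$$\alpha(\rho-r_i)\le Z+\sum_j\big(G^0_j(\tau_j)-G^0_j(\mu_{r_i})\big).$$
The term with $j=i$ is nonpositive. Combining the two displays, we obtain
$$\alpha\sum_iu_i\le\mathbf 1_D\Big(\alpha-(1-\Gamma)\frac Z\rho\Big)+\sum_{i\ne j}Y_{ij},\qquad Y_{ij}=\frac{u_i}\rho\big(G^0_j(\tau_j)-G^0_j(\mu_{r_i})\big)_+.\tag{B.4}$$

**Step 3: leaving two groups out.** We claim that
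$$\sum_{i\ne j}\mathbb EY_{ij}\le\frac\alpha3\,\mathbb E\Big[\frac{|B|}\rho;D\Big].\tag{B.5}$$
Fix $i\ne j$. We may assume $\pi_i>0$, since otherwise $Y_{ij}=0$. Let $J=[m]\setminus\{i,j\}$, and write $\theta_a=\theta_a(J)$, $\rho_a=\rho_a(J)$ and $D_{ij}=\{\bar\rho_1(J)\le K\}$. Then $D_i\subset D_{ij}$.

Suppose that $Y_{ij}>0$, so that $\tau_j<\mu_{r_i}$. By (A.1), $\tau_j\ge\theta_2\ge\mu_{\rho_2}$. Two consequences follow.

* If $T_j>\theta_2$, then $r_i=\rho_2$, a contradiction. So $r_i=\rho_1$.
* If $T_i\le\theta_2$, then $\tau_j=\theta_1\ge\mu_{\rho_1}$, a contradiction. So $T_i>\theta_2\ge\lambda_K$, and $\rho\ge r_j=\rho_2$.

Using $\tau_j\ge\theta_2$ and $\mu_{\rho_1}\le\theta_1$, we get
$$Y_{ij}\le\mathbf 1\{T_i>\lambda_K\}\,\mathbf 1_{D_{ij}}\,\frac{G^0_i(\mu_{\rho_1})}{\alpha\rho_1\rho_2}\,\big(G_j^0(\theta_2)-G_j^0(\theta_1)\big).$$
All factors after the first depend only on the groups in $J$. The last factor is the conditional probability that $j\in H_0$ and $\theta_2<T_j\le\theta_1$. By independence and (2.3),
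$$\mathbb EY_{ij}\le\frac\alpha3\,\mathbb E\Big[\frac{G^0_i(\mu_{\rho_1})}{\alpha\rho_1\rho_2};\ D_{ij},\ T_i\le\lambda_m,\ j\in H_0,\ \theta_2<T_j\le\theta_1\Big].$$
By Lemma A.1(ii)–(iii), a group with $T_i\le\lambda_m$ can be deleted without changing any of the sets $S_a$, for either sequence. On the last event we therefore have
$$j\in B,\qquad\rho=\rho_2,\qquad r_j=\rho_1,\qquad R\le\bar\rho_1(J)\le K.$$
Thus
$$\mathbb EY_{ij}\le\frac\alpha3\,\mathbb E\Big[\frac{G^0_i(\mu_{r_j})}{\alpha r_j}\cdot\frac{\mathbf 1\{j\in B\}}\rho;D\Big].$$
The first fractions add up to at most 1 over $i$. Summing next over $j$ gives (B.5).

**Step 4: conclusion.** By (B.2), (B.4) and (B.5),
$$\mathbb E[\mathrm{FDP};D]-\alpha\mathbb P(D)\le\mathbb E\Big[-(1-\Gamma)\frac Z\rho+\frac\alpha3\frac{|B|}\rho;\ D\Big].$$
By (B.3) and (2.4), the event $\mathcal E$ contributes at most $-\frac34\Delta+\frac23\Delta=-\Delta/12$. On $D\setminus\mathcal E$ we have $\Gamma>\frac14$, and the integrand is at most $\alpha(\Gamma-1)_++\alpha/3\le2\alpha\Gamma$. This proves (2.5). ∎

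## C Comparable groups

**Lemma C.1.** In cases (a) and (b) of Section 2.2, the groups are $A$-comparable with $A$ depending only on $L$.

*Proof.* It suffices to find a multiplicative constant and an exponent depending only on $L$, since both can then be absorbed in one $A$.

(a) For $l\le L$ and $x\ge0$,
$$ce^{-x^2}\le\mathbb P(\chi_l>x)\le Ce^{-x^2/4},\qquad c\min\{x,1\}^L\le\mathbb P(\chi_l\le x)\le\min\{x,1\}.$$
Hence $G_j\ge c'G_i^{4L^2}$ and $1-G_j\ge c'(1-G_i)^L$.

(b) By the central limit theorem, $p_0=\inf_l\min\{\mathbb P(\chi_l^2>l),\mathbb P(\chi_l^2\le l)\}$ is positive. Let $F=\{\chi_l>t\sqrt l\}$ if $t\ge1$, and $F=\{\chi_l\le t\sqrt l\}$ if $t<1$. Then $\mathbb P(F^c)\ge p_0$. With $I(t)=(t^2-1)/2-\ln t$, Chernoff's bound gives $\mathbb P(F)\le e^{-lI(t)}$.

For a lower bound, let $Q$ be the law $\mathcal N(0,t^2\mathbf I_l)$ for the underlying Gaussian vector. Then $Q(F)\ge p_0$, and the Kullback–Leibler divergence of $Q$ from $\mathcal N(0,\mathbf I_l)$ is $lI(t)$. The data processing inequality gives $Q(F)\ln(1/\mathbb P(F))\le lI(t)+\ln2$. So $\mathbb P(F)\ge2^{-1/p_0}e^{-lI(t)/p_0}$. These bounds give both inequalities with the exponent $L/p_0$. ∎

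**Lemma C.2.** Let $m\ge2$, let the groups be $A$-comparable, and let $q_1r\le M(\lambda_r)\le q_2r$ for all $r\le m$, where $0<q_1\le q_2<1$. The constants $c,C>0$ below depend only on $A,q_1,q_2$.

(i) For all $i$ and $r$, $\ c(r/m)^A\le G_i(\lambda_r)\le C(r/m)^{1/A}$ and $1-G_i(\lambda_m)\ge c$.

Suppose also that the assumptions of Proposition 2.4 hold with $\alpha\ge q_1$, and let $\nu$ be as in Section 2.5.

(ii) We have $\Gamma\le\nu$. If $\mathbb P(T_i>\lambda_K)\le1/(16\nu)$ whenever $\pi_i>0$, then $\mathbb P(\Gamma>\frac14)\le\exp(-cm^{1/A})$.

(iii) If $K\ge2$ and $M_0(\lambda_r)=\alpha r$ for $r\le K$, then $\Delta\ge cm^{-4}\,\mathbb P(\rho<K)-\mathbb P(\mathcal E^c)$.

*Proof.* (i) Some $G_j(\lambda_r)$ is at least $q_1r/m$, and some is at most $q_2r/m$. Now apply Definition 2.2.

(ii) For groups with the same pair $(l_i,w_i)$, the maximum defining $h_i$ is attained at the same $r$. So their $h_i$ add up to at most 1. Also, as in [5],
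$$h_i\le\sum_{s\ge1}\frac{G^0_i(\mu_s)}{\alpha s(s+1)},\qquad\text{so}\qquad\sum_ih_i\le\sum_{s\ge1}\frac{\min\{s,K\}}{s(s+1)}\le1+\ln m.$$
Hence $\Gamma\le\sum_ih_i\le\nu$, and under the stated condition $\mathbb E\Gamma\le1/16$. By (i), $h_i\le h:=Cm^{-1/A}$. Therefore
$$\mathbb P(\Gamma>\tfrac14)\le e^{-1/(4h)}\,\mathbb Ee^{\Gamma/h}\le e^{-1/(4h)+(e-1)\mathbb E\Gamma/h}\le e^{-1/(8h)}.$$

(iii) For $r<K$ let $g_r=\lambda_r-\lambda_{r+1}>0$. Some $i$ satisfies $G_i(\lambda_{r+1})\ge(1+1/r)G_i(\lambda_r)$. The $\chi$ density is log-concave, so $\ln G_i$ is concave. Comparing its slopes on $[\lambda_{r+1},\lambda_r]$ and on $[\lambda_2,\lambda_1]$ gives
$$\frac{\ln(1+1/r)}{g_r}\le\frac{\ln(1/G_i(\lambda_1))}{g_1}\le\frac{C\ln m}{g_1}.$$
Thus $g_r/g_1\ge cm^{-2}$.

Choose $j$ with $d_j(1)\ge\alpha/m$. Convexity of $G_j^0$ gives $d_j(r)\ge d_j(1)g_r/g_1\ge cm^{-3}$ for all $1\le r<K$. By (A.3) and $r_j\le\rho$, we get $\mathbb E|B|\ge cm^{-3}\mathbb P(\rho<K)$. The claim follows from (2.4), since $|B|\le\rho\le m+1$. ∎

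## D The proof of Theorem 2.5

We need an explicit tail bound. Let $Y$ be a sum of independent indicators with mean at most $qr$. Let $v\ge\max\{0.4r,3\}$ and $x=10q\le1$. Markov's inequality for $(4/x)^Y$ gives
$$\mathbb P(Y\ge v)\le(x/4)^ve^{v(4-x)/4}=\big(e^{3/4}/4\big)^v\,x^{3v/4}\,(xe^{1-x})^{v/4}\le100q^2e^{-0.63v}.\tag{D.1}$$

*Part 1.* Apply Proposition 2.4 to the flattened sequence, with $K=m$ and $\alpha=q$. Then $\mu_r=\lambda^{mean}_{\min\{r,K_0\}}$. By (2.9), $G_i(\mu_m)\le0.3q\le\frac q3(1-0.03)$, so (2.3) holds. Also $h_i\le1/N$ and $d_j(r)\le q/N$ for all $i,j,r$.

Let $W=|\{i\in H_0:T_i>\mu_m\}|$. Then $\Gamma\le W/N$, so $\{W\le N/4\}\subset\mathcal E$. Moreover, $\mathbb EW\le qK_0\le0.03N$. Integrating (D.1) gives
$$\mathbb E[W;W>N/4]\le26q^2Ne^{-0.157N}\le0.01q.\tag{D.2}$$
So (2.5) implies
$$\mathrm{gFDR}\le q-\Delta/12+6q^2e^{-0.157N}.\tag{D.3}$$

To bound $\Delta$ from below, let $e(r)=qr-M_0(\mu_r)$. This sequence is nondecreasing, with $e(0)=0$ and $e(r)\ge q(r-K_0)$. It satisfies
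$$\sum_jd_j(r)=q-e(r+1)+e(r).$$
Let $r^*\le K_0+1$ be the first index with $e(r^*)\ge q/4$. Define
$$F=\{W\le N/4\}\cap\big(\{B\ne\emptyset\}\cup\{\rho\ge r^*\}\big).$$

We claim that $\mathbb P(F)\ge2.8q/N$. This is clear if $r^*=1$. If $r^*\ge2$, consider
$$Q=|B|+\mathbf 1\{\rho\ge r^*\}\,|\{j\in H_0:T_j>\mu_1\}|.$$
If $T_j>\mu_1$, then $j\in S_0$ and $\rho\ge r_j+1$, by Lemma A.1. The two sets counted in $Q$ are therefore disjoint, and $Q\le W$. Using (A.3), and then keeping only the groups $j\notin S_1$, for which $r_j=\rho$, we get
$$\mathbb EQ\ge\mathbb E\sum_j\big(d_j(r_j)+d_j(0)\mathbf 1\{r_j\ge r^*-1\}\big)\ge\mathbb E\sum_{j\notin S_1}\big(d_j(\rho)+d_j(0)\mathbf 1\{\rho\ge r^*-1\}\big).$$
We have $\sum_jd_j(0)\ge3q/4$. If $\rho\le r^*-2$, we also have $\sum_jd_j(\rho)\ge3q/4$. Removing the groups of $S_1$ lowers either sum by at most $qW/N$. Hence $\mathbb EQ\ge0.72q$. On the other hand, (D.2) gives $\mathbb EQ\le\frac N4\mathbb P(F)+0.01q$. This proves the claim.

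If $\rho\ge r^*$, then $q-M_0(\tau)/\rho\ge e(\rho)/\rho\ge q/(4(K_0+1))$. If $\rho<r^*$ and $B\ne\emptyset$, then $|B|/\rho\ge1/(K_0+1)$. The definition of $\Delta$ and (2.4) now give $\mathbb P(F)\le6(K_0+1)\Delta/q$. Since $K_0+1\le0.305N$,
$$\Delta/12\ge q^2/(8N^2).$$
This exceeds the last term of (D.3), which proves Part 1.

*Part 2.* Let $R$ and $W_r$ now refer to $\lambda^{mean}$. If $R\le K_0$, the two sequences select the same groups, as in Step 1 of Appendix B.2. If $R=r>K_0$, then $W_r\ge r-0.15N\ge r/2$. By (D.1),
$$\mathbb P(R>K_0)\le100q^2\sum_{r>0.3N}e^{-0.63(r-0.15N)}\le215q^2e^{-0.0945N}.$$
Together with (D.3), this gives
$$\mathrm{gFDR}\le q-q^2\Big(\frac1{8N^2}-221e^{-0.0945N}\Big).$$
At $N=200$, the first term in the bracket exceeds $3\cdot10^{-6}$ and the second is below $1.4\cdot10^{-6}$. The bracket remains positive for larger $N$, because $N^2e^{-0.0945N}$ decreases there. ∎

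## E The counterexamples

### E.1 The proof of Proposition 2.7

The construction follows the idea of the lower bound in [3]: a few nulls carry most of the null probability, and the signals are placed so that the number of discoveries jumps.

Put $s=0.5/q$ and $s'=0.7/q$, which are integers. Let groups 1 and 2 be irrelevant, with ranks $l$ and $l^2$. Let all other groups have rank $l^3$. We keep $m$ fixed and let $l\to\infty$.

Apply the map $t\mapsto\sqrt2\,l(t-1)$ to all statistics and thresholds. By (2.1), this does not change $S$. On the new scale:

* $T_1$ tends in law to $\pm\infty$, each with probability $\frac12$;
* $T_2$ tends in law to $\xi\sim\mathcal N(0,1)$;
* the statistics of the other irrelevant groups tend to 0.

Thus $M(x)\to\frac32-\Phi(x)$ for $x>0$, while $\liminf M(x)\ge m-2>qm$ for $x<0$. It follows that
$$\lambda_r\to x_r:=\Phi^{-1}(\tfrac32-qr)>0\qquad\text{for }s<r\le s'+1,$$
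and that $\liminf\lambda_r\ge0$ for all $r$. Moreover, $\lambda_s\to\infty$. Since $M(\lambda_s)=\frac12$, this gives $\mathbb P(T_1>\lambda_s)\to\frac12$.

A group of rank $l^3$ with effect $\sigma\sqrt{l^3(t^2-1)}$ has statistic $t+O_P(l^{-3/2})$ on the original scale. We can therefore choose $k=s'-2$ effects as follows.

* There are $s-1$ strong groups, whose statistics exceed $\lambda_1$ with probability tending to one.
* There are $s'-s-1$ moderate groups, whose rescaled statistics tend to $x_r-\varepsilon$ for $s<r<s'$. Here $\varepsilon>0$ is smaller than all the gaps $x_r-x_{r+1}$.

When $T_1>\lambda_s$ and the strong statistics exceed $\lambda_1$, these $s$ groups are selected. The remaining selected groups form a set $U$ maximizing $T(U)-\sum_{r=s+1}^{s+|U|}\lambda_r$.

In the limit, $U$ contains no irrelevant group of rank $l^3$, since removing all such groups gains at least $x_{s'+1}>0$. With $u$ moderate groups, the best limiting value is $-u\varepsilon$ without group 2, and $\xi-x_{s+u+1}-u\varepsilon$ with it. The latter value strictly increases with $u$. Hence:

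* if $\xi<x_{s'}$, then $U=\emptyset$ and $\mathrm{FDP}=1/s$;
* if $\xi>x_{s'}+s\varepsilon$, then $U$ consists of group 2 and all moderate groups, and $\mathrm{FDP}=2/s'$.

Since $\mathbb P(\xi>x_{s'})=0.2$,
$$\liminf_{\varepsilon\to0}\ \liminf_{l\to\infty}\ \mathrm{gFDR}\ge\frac12\Big(\frac{0.8}s+\frac{0.4}{s'}\Big)=\frac{38}{35}\,q.$$
Choose $\varepsilon$ and $l$ so that $\mathrm{gFDR}>1.085q$. A random assignment of the effects avoids groups 1 and 2 with probability at least $1-2k/m\ge0.996$. All such assignments have the same gFDR, so the average exceeds $1.08q$. ∎

### E.2 The proof of Proposition 2.8

Write $\lambda=\lambda^{mean}$. Let $R_i$ be the number of step-up selections when $T_i$ is replaced by $\infty$. Group $i$ is selected, with $r$ selections in total, exactly when $T_i>\lambda_r$ and $R_i=r$. So the error rate equals $\sum_i\mathbb E[G_i(\lambda_{R_i})/R_i]$.

Let group 1 have the larger rank and group 2 the smaller one. Let $H(r)$ be the fraction of $M(\lambda_r)=qr$ contributed by the groups of larger rank. By symmetry, the error rate is
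$$q\,\big(1+\mathbb EH(R_1)-\mathbb EH(R_2)\big).$$
The likelihood ratio of the two $\chi$ laws is strictly increasing. Hence $H$ is strictly decreasing, and $G_1(t)>G_2(t)$ for all $t>0$.

Given $T_3,\dots,T_m$, we have $R_1=\psi(T_2)$ and $R_2=\psi(T_1)$ for one nondecreasing function $\psi$. So $\mathbb EH(R_1)\ge\mathbb EH(R_2)$. The inequality is strict, because $\psi(x)=1+\mathbf 1\{x>\lambda_2\}$ on the event $\{T_3,\dots,T_m\le\lambda_m\}$, which has positive probability. ∎
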